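# The Price of a Fence: Learning a Spatial Field Faster by Leaving It

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of robots must take noisy measurements of a Gaussian field until the mean square error is at most $\Delta$ throughout a convex planar environment $U$. We ask how much is lost by requiring the measurements to be taken inside $U$. Let $a=\log(\sigma_0^2/\Delta)$, where $\sigma_0^2$ is the prior variance. For the squared-exponential kernel with length scale $l$, we find the optimal mission time as $\Delta\to0$, including its leading constant, with and without this requirement. Staying inside is slower by the unbounded factor $(1+o(1))\pi l^2a/(|U|\log^2a)$, although a vanishing fraction of outside measurements suffices to obtain the gain. We also determine how far the robots must go. Finally, we solve the worst-case problem. Over all stationary kernels, noise levels and convex environments, staying inside multiplies the number of measurements by at most $\frac18(a/\log a)^2$, allowing an arbitrarily small relative slack in $\Delta$. The constant $\frac18$ is sharp. Without convexity, the worst-case factor is of order $\sigma_0^2/\Delta$.

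## I. Introduction

Mapping the soil of a farm with a robot takes time, both to drive and to probe. Suryan and Tokekar [1] posed the problem of minimizing this time while keeping the error of Gaussian Process (GP) regression below a threshold everywhere on the farm. Their formulation places all measurements in the environment, but their algorithms sometimes place measurements outside it. Dutta et al. [2] treated this as a defect and removed such measurements in their experiments.

An aerial robot can easily cross the boundary of a farm, so it is natural to ask whether it should. There is a simple reason to expect that it should not. If $U$ is convex, projecting an outside location onto $U$ moves it closer to every point that we want to predict.

This expectation is wrong. Inside a fence, the robots must pay the full sampling cost for every feature of the field that is visible on $U$ at the required accuracy. Most of these features are faint on $U$ and much stronger farther away, where they are cheap to measure.

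We study three questions:

1. What is the minimum mission time with and without the fence?
2. How far outside must the robots go?
3. What is the largest price that a fence can have?

The contributions are:

- asymptotically exact mission times for the squared-exponential kernel and any fixed number of robots (Theorem 1);
- the optimal number of measurements, up to absolute constants, for learning a disk from any larger concentric disk (Theorem 2);
- the sharp worst-case price over all stationary kernels and convex environments (Theorem 3), and its order without convexity (Theorem 4).

All lower bounds concern the exact posterior variance and hold for every design. To our knowledge, the two optima have not been compared before.

Section II reviews related work and background. Section III states the problems and solves them. Section IV gives a numerical example, and Section V concludes.

## II. Related Work and Background

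### A. Planning with Guaranteed Accuracy

The analysis in [1] rests on the claim that every point needs a measurement within distance $r_{max}=l\sqrt{-\log(1-\Delta/\sigma_0^2)}$. Dutta et al. [2] disproved this claim. They obtained approximation guarantees in convex environments by treating distant points as uncorrelated. Jakkala et al. [3] handle non-stationary kernels and obstacles by covering the environment with the regions certified by single measurements. Bånkestad et al. [4] study the inflation of the posterior variance near a boundary and its effect on acquisition rules. None of these results determines the value of outside measurements.

### B. Optimal Experimental Design

Kiefer and Wolfowitz [5] connected the maximum prediction variance with determinant maximization. Lemma 2 uses their trace argument. Lemma 3 uses Fedorov's exchange argument [6], which was analyzed for exact designs in [7]. Neumayer and Ullrich [8] recently used determinant-maximizing designs to bound noiseless sampling widths by Gelfand widths in the uniform norm. Lemma 3 is a noisy counterpart of their comparison.

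Designs whose sampling and target regions differ go back to polynomial interpolation and extrapolation [9]. For GPs they appear in transductive active learning [10].

### C. Estimation of Analytic Functions

Estimation rates for entire functions are known to differ between a bounded observation window and the whole line [11]. For squared-exponential bandits in dimension $d$, Fourier constructions give a lower bound with the factor $a^{d/2}$ [12]. Iwazaki [13] obtained $(a/\log a)^d$ on the sphere, and Janz et al. [14] give tight rates for the effective dimension and information gain. These works suggest the two orders of growth in Theorem 1. Our lower bound without a fence counts frequencies in the manner of Landau [15].

What we add is the attainment of both rates by finite designs with exact constants, the transition between them, and a sharp comparison that holds for every stationary kernel.

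### D. Gaussian Processes

We normalize $\sigma_0=1$ and write
$$a=\log(1/\Delta),\qquad L=a/\log a .$$
The closed disk with center $\xi$ and radius $r$ is $B(\xi,r)$, and $B(r)=B(0,r)$.

The field $f$ is a real centered GP on $\mathbb R^2$ with a continuous stationary kernel
$$\kappa(x,x')=\int e^{i\zeta\cdot(x-x')}\,dS(\zeta),$$
where $S$ is a symmetric probability measure. Its complex reproducing kernel Hilbert space $H$ consists of the functions $h(x)=\int e^{i\zeta\cdot x}\varphi(\zeta)\,dS(\zeta)$, with $\|h\|=\|\varphi\|_{L^2(S)}$. The function $\kappa_x=\kappa(\cdot,x)$ corresponds to $\varphi=e^{-i\zeta\cdot x}$.

If $S(Q)>0$, the function $h_Q(x)=S(Q)^{-1}\int_Qe^{i\zeta\cdot x}\,dS$ satisfies
$$\|h_Q\|^2=\frac1{S(Q)},\qquad |h_Q|\le1,\qquad |h_Q(x)-e^{i\xi\cdot x}|\le|x|\sup_{\zeta\in Q}|\zeta-\xi|. \tag{1}$$

For the squared-exponential (SE) kernel we measure lengths in units of $l$. Then $\kappa(x,x')=e^{-|x-x'|^2/2}$ and $S$ is the standard Gaussian measure. The functions $e^{-|x|^2/2}x^\alpha/\sqrt{\alpha!}$ form an orthonormal basis of $H$. Those with $|\alpha|<q$ span a space $V_q$ of dimension $q(q+1)/2$, and
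$$\operatorname{dist}(\kappa_x,V_q)^2=e^{-|x|^2}\sum_{j\ge q}\frac{|x|^{2j}}{j!}\le\frac{|x|^{2q}}{q!}. \tag{2}$$

### E. Mean Square Error

A *design* $X=(x_1,\dots,x_n)$ lists measurement locations, with repetition allowed. Measurements have independent Gaussian noise of variance $\omega^2>0$. Put
$$m=n/\omega^2,\qquad Mh=\omega^{-2}\sum_ih(x_i)\kappa_{x_i}.$$
The mean square error of the posterior mean is $\mathrm{MSE}(x)=\langle(I+M)^{-1}\kappa_x,\kappa_x\rangle$. More generally, if $\lambda$ is integration against a finite complex measure, the posterior variance of $\lambda(f)$ is
$$\sup_{h\ne0}\frac{|\lambda(h)|^2}{\|h\|^2+\omega^{-2}\sum_i|h(x_i)|^2}. \tag{3}$$

We call $X$ *$\Delta$-accurate* if $\mathrm{MSE}\le\Delta$ on $U$. Taking $h=\kappa_x$ in (3) shows that every such design has
$$m\Delta\ge1-\Delta. \tag{4}$$

The posterior mean is at least as accurate as any linear estimator. Hence, if $X$ consists of batches of $n_j$ measurements at points $z_j$, then for all real $c_j$,
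$$\mathrm{MSE}(x)\le\int\Big|e^{i\zeta\cdot x}-\sum_jc_je^{i\zeta\cdot z_j}\Big|^2dS(\zeta)+\omega^2\sum_j\frac{c_j^2}{n_j}. \tag{5}$$
We call these the *bias term* and the *noise term*.

## III. Algorithms

Unless stated otherwise, $U$ is compact and convex, with area $|U|>0$. For $W\supseteq U$, let $N_W(\Delta)$ be the smallest size of a $\Delta$-accurate design in $W$. Write $N_{in}=N_U$ and $N_{out}=N_{\mathbb R^2}$.

As in [1], $k$ robots start and finish at a depot in $U$, move at unit speed, and spend time $\eta>0$ on each measurement. The mission ends when the last robot returns.

**Problem 1 (Fence).** Find the minimum mission times $T_{in}$ and $T_{out}$ for robots that are and are not confined to $U$.

**Problem 2 (Leash).** Find $N_W$ when $U=B(r)$ and $W=B(w)$.

**Problem 3 (Worst Case).** For $\varepsilon>0$, find
$$\Pi_\varepsilon(\Delta)=\sup\frac{N_{in}((1+\varepsilon)\Delta)}{N_{out}(\Delta)},$$
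where the supremum is over all continuous stationary kernels, all $\omega>0$ and all convex $U$.

Problems 1 and 2 concern the SE kernel.

### A. Necessary and Sufficient Conditions

The first three lemmas hold for every kernel and every compact $U$. We begin with a condition that applies wherever the measurements are taken.

**Lemma 1 (Necessary Condition).** *Let $X$ be $\Delta$-accurate.*

*(a) Let $U_0\subseteq U$ have positive area, let $g=\mathbf 1_{U_0}/\sqrt{|U_0|}$, and let $\lambda_\xi(h)=\int g(x)h(x)e^{-i\xi\cdot x}dx$. The posterior variance $v(\xi)$ of $\lambda_\xi(f)$ satisfies*
$$\int v(\xi)\frac{d\xi}{4\pi^2}\le\Delta,\qquad v(\xi)\ge\frac{|\lambda_\xi(h)|^2}{\|h\|^2+m\max_X|h|^2}\quad(0\ne h\in H).$$

*(b) Suppose that for each $|\xi|\le\Omega$ some $h\in H$ has $\|h\|^2\le\Lambda$, has $|h-e^{i\xi\cdot x}|\le\gamma<1$ on $U$, and has $|h|\le1+\gamma$ on $X$. Then*
$$\big((1+\gamma)^2m+\Lambda\big)\Delta\ge(1-\gamma)^2\frac{|U|\Omega^2}{4\pi}.$$

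*Proof.* Apply Plancherel's theorem to $g$ times the posterior error and take expectations. The integral in (a) equals $\int g^2\,\mathrm{MSE}\le\Delta$. The second inequality follows from (3).

For (b), take $U_0=U$. Then $|\lambda_\xi(h)|\ge(1-\gamma)\sqrt{|U|}$, and we integrate over $B(\Omega)$. ∎

When $X\subset U$, the accuracy requirement also applies at the measurement locations themselves. This is the source of the price.

**Lemma 2 (Necessary Condition Inside a Fence).** *Suppose $\max_U|h|^2\ge\mu\|h\|^2$, with $\mu>0$, on a $D$-dimensional real space of real-valued functions in $H$. Then every $\Delta$-accurate design in $U$ has $m\Delta\ge D(1-\Delta/\mu)$.*

*Proof.* We may assume $\mu>\Delta$. By (3), $\mu\|h\|^2\le\Delta\langle(I+M)h,h\rangle$ on this space. By the min-max principle, $I+M$ has $D$ eigenvalues that are at least $\mu/\Delta$. Therefore
$$m\Delta\ge\omega^{-2}\sum_i\mathrm{MSE}(x_i)=\operatorname{tr}M(I+M)^{-1}\ge D(1-\Delta/\mu).\qquad∎$$

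The following procedure gives a converse.

> **Algorithm 1: MaxDet**
>
> **Input:** $U$, a budget $t>0$, and a design noise level $\tau\ge\omega$.
> **Output:** A design of $n=\lfloor t\rfloor$ measurements in $U$.
>
> 1. Define $M$ with $\tau$ in place of $\omega$.
> 2. Return a design in $U^n$ that maximizes $\det(I+M)$.

**Lemma 3 (Sufficient Condition).** *Suppose $V\subset H$ has dimension at most $D$ and $\operatorname{dist}(\kappa_x,V)^2\le\delta$ for all $x\in U$. If $b=\delta+D\tau^2/t<\tau^2$, then MaxDet achieves $\mathrm{MSE}\le b/(1-b/\tau^2)$ on $U$.*

*Proof.* Increasing the noise increases the MSE, so we may assume $\omega=\tau$. Append a point $x_{n+1}=x\in U$ and call the resulting operator $M'$. Put
$$p_i=\tau^{-2}\langle(I+M')^{-1}\kappa_{x_i},\kappa_{x_i}\rangle .$$
Deleting $x_i$ multiplies $\det(I+M')$ by $1-p_i$. Maximality therefore gives $p_{n+1}\le p_i$ for all $i$.

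The operator $M'(I+M')^{-1}$ is bounded above by both $I$ and $M'$. Computing its trace on $V$ and on $V^\perp$ gives
$$\sum_ip_i=\operatorname{tr}M'(I+M')^{-1}\le D+(n+1)\delta/\tau^2 .$$
Since $n+1>t$, we get $p_{n+1}\le b/\tau^2$. The Sherman–Morrison formula gives $p_{n+1}=\mathrm{MSE}(x)/(\tau^2+\mathrm{MSE}(x))$, and the claim follows. ∎

**Lemma 4.** *Let the kernel be SE and let $U$ contain a square of half-side $s\le1$. Fix $c\ge1$ and $0<\gamma<1$, and put $q=\lfloor(1-\gamma)a/\log(81a/s^2)\rfloor$. As $\Delta\to0$, uniformly in $s$,*
$$N_{in}(c\Delta)\ge(1-o(1))\frac{q^2\omega^2}{2c\Delta}.$$

*Proof.* After a rigid motion, the square is $[-s,s]^2$. Assume $q\ge1$. The Appendix shows that Lemma 2 applies to the real functions in $V_q$, with $\mu=e^{-2}(s^2/(81q))^q$. Since $q\le a$, we have $\mu\ge e^{-2}\Delta^{1-\gamma}$. Thus $c\Delta/\mu\to0$. ∎

### B. Finding Asymptotically Optimal Trajectories for Problem 1

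Without a fence, we sample $U$ uniformly and let the number of repetitions decay outside it.

> **Algorithm 2: TaperedGrid**
>
> **Input:** $U$ containing the origin, $\Delta$, and $0<\gamma<1$.
> **Output:** A design in $\mathbb R^2$.
>
> 1. Set $\Omega=\sqrt{2(1+\gamma)a}$ and $u(z)=(1+\sqrt\Omega\operatorname{dist}(z,U))^{-3}$.
> 2. Place nodes $z_j=j/\Omega$ for $j\in\mathbb Z^2$ with $|j|\le\Delta^{-1/4}$.
> 3. Take $n_j=\lceil(1+\gamma)^3\omega^2u(z_j)/(4\pi\Delta)\rceil$ measurements at $z_j$.

**Theorem 1.** *For the SE kernel, fix $U,\omega,\eta,k$ and let $\Delta\to0$. Then, with the length scale restored,*
$$N_{in}\sim\frac{\omega^2}{\Delta}\cdot\frac{L^2}{2},\qquad N_{out}\sim\frac{\omega^2}{\Delta}\cdot\frac{|U|\,a}{2\pi l^2}.$$
*Moreover, $T_{in}\sim\eta N_{in}/k$ and $T_{out}\sim\eta N_{out}/k$. TaperedGrid is optimal within a factor $(1+\gamma)^4+o(1)$, and it takes only an $o(1)$ fraction of its measurements outside $U$.*

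*Proof.* We prove each bound for fixed $\gamma$ and then let $\gamma\to0$.

*With the fence.* Lemma 4, with a fixed square and $c=1$, gives the lower bound. For the upper bound, take $q=\lceil(1+\gamma)L\rceil$. Then $\log q!\sim(1+\gamma)a$, so (2) gives $\delta=o(\Delta)$ for $V=V_q$. Apply Lemma 3 with $D=q(q+1)/2$, $\tau=\omega$ and $t=(1+\gamma)D\omega^2/\Delta$. The resulting MSE is at most $\Delta/(1+\gamma)+o(\Delta)$.

*Lower bound without the fence.* For $|\xi|\le\sqrt{2(1-\gamma)a}$, use $h_Q$ with $Q=B(\xi,\gamma/\operatorname{diam}U)$. Here $1/S(Q)\le\Delta^{-1+\gamma-o(1)}$. By (1) and Lemma 1(b),
$$(1+\gamma)^2m\Delta+o(1)\ge(1-\gamma)^3|U|a/(2\pi).$$

*Accuracy of TaperedGrid.* Choose a real even Schwartz function $\chi$ whose Fourier transform takes values in $[0,1]$, equals $1$ on $B(1)$, and vanishes outside $B(1+\gamma)$. For $z\in\mathbb R^2$ and $|\theta|\le1$, Poisson summation gives
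$$\sum_{j\in\mathbb Z^2}\chi(z-j)e^{i\theta\cdot j}=e^{i\theta\cdot z},\qquad \sum_{j\in\mathbb Z^2}\chi(z-j)^2=\int\chi^2\le\frac{(1+\gamma)^2}{4\pi}. \tag{6}$$

For $x\in U$, use $c_j=\chi(\Omega x-j)$ in (5). We have $\sum|c_j|=O(1)$, and the coefficients with $|j|>\Delta^{-1/4}$ have absolute sum $O(\Delta)$. By (6), the bias integrand is $O(\Delta^2)$ on $B(\Omega)$. It is bounded on the complement, which has $S$-measure $e^{-\Omega^2/2}=\Delta^{1+\gamma}$. The bias term is therefore $o(\Delta)$.

Since $1/u(z_j)\le(1+|\Omega x-j|/\sqrt\Omega)^3$, we have $\sum c_j^2/u(z_j)\le\int\chi^2+O(\Omega^{-1/2})$. The noise term is thus at most $\Delta/(1+\gamma)+o(\Delta)$, and the design is $\Delta$-accurate for small $\Delta$.

*Size of TaperedGrid.* The function $u$ changes by a factor $1+o(1)$ across a grid cell, and $\int u\to|U|$ by dominated convergence. Hence $\sum u(z_j)\le(|U|+o(1))\Omega^2$. The nodes in $U$ already contribute $(|U|+o(1))\Omega^2$ to this sum, and rounding adds $O(\Delta^{-1/2})$ measurements. This proves the claims about the size and the outside fraction.

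*Mission times.* A design of size $n$ takes time at least $\eta n/k$. It can be collected in time $\eta\lceil n/k\rceil$ plus the length of one tour, by letting every robot follow that tour and take its share of the measurements.

Any $n$ points of a fixed bounded planar set have a tour of length $O(\sqrt n)$ [16]. For points in $U$, this tour stays in $U$ by convexity. The grid of Algorithm 2 has a tour of length $O(\Delta^{-1/2})$. In both cases travel is of lower order. ∎

### C. Placement of Measurements for Problem 2

For $0<r\le w\le\infty$, define
$$\beta=\min(w,\sqrt a),\qquad y=\frac a{\beta^2}\ge1,\qquad q_*=\frac a{\log(ey)},\qquad \Omega_w=\frac{q_*}\beta .$$
When there is room outside $U$, we taper a Chebyshev grid. The absolute constant $C_1$ below is specified in the proof.

> **Algorithm 3: TaperedChebyshev**
>
> **Input:** $r,w,\Delta$ with $\beta>2r$.
> **Output:** A design in $B(w)$.
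>
> 1. Set $q=\lceil11q_*\rceil$. For $0\le j<3q$, set $\theta_j=2\pi j/(3q)$ and $t_j=(\beta/\sqrt2)\sin\theta_j$.
> 2. Set $u_j=(1+q\operatorname{dist}(\theta_j,[-3r/\beta,3r/\beta]))^{-2}$, with distances taken modulo $2\pi$.
> 3. Take $\lceil2C_1^2\omega^2u_iu_j/\Delta\rceil$ measurements at $(t_i,t_j)$ for each pair $i,j$.

**Theorem 2.** *There are absolute constants $c,C,\Delta_0>0$ such that, for the SE kernel, $U=B(r)$, $\Delta\le\Delta_0$ and $\omega^2\ge a^2\Delta$,*
$$c\,\frac{\omega^2}\Delta(1+r\Omega_w)^2\le N_{B(w)}(\Delta)\le C\,\frac{\omega^2}\Delta(1+r\Omega_w)^2 .$$

*Proof.* *Upper bound.* Let $q=\lceil11q_*\rceil\le12a$. The inequality $\sqrt y/\log(ey)\ge\sqrt e/2$ gives $q/(2e\beta^2)\ge\sqrt{ey}$. Also $r/\beta\le1+r\Omega_w$. Hence
$$\frac{(2\beta^2)^q}{q!}\le(ey)^{-q/2}\le\Delta^5,\qquad 1+\frac{qr}\beta\le12(1+r\Omega_w). \tag{7}$$

If $\beta\le2r$, cover $U$ by $O(r^2/\beta^2)$ disks of radius $\beta$. Let $V$ be the sum of the translates of $V_q$ to their centers. Then $D=O(q^2r^2/\beta^2)$, and we may take $\delta=\Delta^5$ by (2) and (7). Lemma 3 with $\tau=\omega$ and $t=4D\omega^2/\Delta$ gives the bound.

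If $\beta>2r$, use Algorithm 3. The de la Vallée Poussin kernel
$$\Phi(\theta)=\frac{\cos q\theta-\cos2q\theta}{2q\sin^2(\theta/2)}$$
has degree $2q-1$, and its Fourier coefficients of order at most $q$ equal $1$. For $|t|\le r$, write $t=(\beta/\sqrt2)\sin\theta$ with $|\theta|\le3r/\beta$, and put $d_j(t)=\Phi(\theta-\theta_j)/(3q)$.

Equispaced quadrature with $3q$ nodes is exact in degrees below $3q$. Thus $\sum_jd_j(t)P(t_j)=P(t)$ for all polynomials $P$ of degree at most $q$. The formula for $\Phi$ gives $|d_j(t)|=O((1+q\operatorname{dist}(\theta,\theta_j))^{-2})$. Consequently, for an absolute constant $C_1$,
$$\sum_j|d_j|\le C_1,\qquad\sum_j d_j^2/u_j\le C_1,\qquad\sum_ju_j\le C_1(1+qr/\beta).$$

At the point $(t,t')\in U$, use the coefficients $d_i(t)d_j(t')$ in (5). The noise term is at most $\Delta/2$. All nodes lie in $B(\beta)$, so Taylor's theorem bounds the bias integrand by $O((\beta|\zeta|)^{2q}/q!^2)$. Since $\int|\zeta|^{2q}dS=2^qq!$, the bias term is $O(\Delta^5)$ by (7).

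The design has $O((\omega^2/\Delta)(1+qr/\beta)^2)+9q^2$ measurements. Our assumption on $\omega$ absorbs the last term.

*Lower bound.* By (4), it suffices to prove $m\Delta\ge c'r^2\Omega_w^2-C'$ for absolute constants $c',C'>0$. Choose $y_0>1$ such that $y/\log(ey)\ge64$ for $y\ge y_0$.

Suppose $y\le y_0$, so that $\Omega_w^2\le y_0a$. For $|\xi|\le\sqrt a$, use $h_Q$ with $Q=B(\xi,1/(2+2r))$. Lemma 1(b) applies with $\gamma=1/2$ and $\Lambda=O((1+r)^2\Delta^{-2/3})$. For small $\Delta$ it gives $\frac94m\Delta\ge r^2a/32-1$.

Now suppose $y>y_0$, so that $\beta=w$. Put $p=\lfloor q_*/2\rfloor$. Since $r\Omega_w\le q_*$, we may assume that $p$ exceeds a large absolute constant. Then $p\ge q_*/4\ge16w^2$. For $|\xi|\le p/(12w)$, expand
$$F(z)=\exp\big(i\xi\cdot z+(z_1^2+z_2^2)/2\big)=\sum_\alpha F_\alpha z^\alpha .$$
On the complex polydisk of radius $2w$ we have $|F|\le e^{p/2}$. Cauchy's estimates give $|F_\alpha|\le e^{p/2}(2w)^{-|\alpha|}$.

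Let $h=e^{-|x|^2/2}\sum_{|\alpha|<p}F_\alpha x^\alpha$. On $B(w)$,
$$|h-e^{i\xi\cdot x}|\le e^{p/2}\sum_{j\ge p}(j+1)2^{-j}=2(p+2)(\sqrt e/2)^p\le\tfrac12 .$$
Furthermore,
$$\|h\|^2=\sum_{|\alpha|<p}\alpha!\,|F_\alpha|^2\le p^2e^p\Big(\frac p{4w^2}\Big)^p\le a^2(ey)^p\le a^2\Delta^{-1/2}.$$
Lemma 1(b), with $\Omega=p/(12w)\ge\Omega_w/48$, completes the proof. ∎

For $r\ge1/\sqrt a$, the ratio $N_{B(w)}/N_{out}$ is therefore of order $y/\log^2(ey)$. It is bounded exactly when $w$ is at least of order $l\sqrt a$. The distance at which measurements are needed thus grows as $\Delta\to0$, whereas the radius $r_{max}$ of [1] shrinks to zero.

### D. Finding the Worst-Case Price for Problem 3

**Theorem 3.** *For every $\varepsilon>0$ and all sufficiently small $\Delta$,*
$$\Big(\frac1{1+\varepsilon}-o(1)\Big)\frac{L^2}8\le\Pi_\varepsilon(\Delta)\le\frac{L^2}8 .$$
*MaxDet achieves the upper bound. The lower bound already holds for the SE kernel on a disk.*

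The proof groups the spectrum into clusters. Any design must pay for at least one degree of freedom per strong cluster. A design inside the fence needs to pay for only about $L^2/8$.

*Proof of the upper bound.* It suffices to take $\varepsilon\le1/100$ and achieve accuracy $(1+13\varepsilon)\Delta$. Let $X\subset\mathbb R^2$ be a $\Delta$-accurate design of size $n$. Every smallness condition on $\Delta$ below depends only on $\varepsilon$.

*Step 1: Reductions.* Suppose $\omega^2<\Delta/\varepsilon$, and let $V$ be the span of the $\kappa_{x_i}$. Then $\operatorname{dist}(\kappa_x,V)^2$ is the noiseless posterior variance, which is at most $\Delta$ on $U$. Lemma 3 with $\tau^2=\Delta/\varepsilon$ and $t=n/\varepsilon^2$ gives the required accuracy, and $t\le nL^2/8$ for small $\Delta$. So assume $\omega^2\ge\Delta/\varepsilon$.

By John's theorem [17], a planar convex body contains an ellipse whose concentric double contains the body. Affine maps preserve stationarity, so we may assume $B(1)\subseteq U\subseteq B(2)$. We use Lemma 1(a) with $U_0=B(1)$. The Fourier transform $\hat g$ is real. Fix $\rho\ge1$ with
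$$\int_{B(\rho)}\hat g(\xi)^2\,\frac{d\xi}{4\pi^2}\ge1-\varepsilon .$$

*Step 2: Clusters.* Partition the frequency plane into congruent square cells of diameter $\varepsilon$. Let $K$ bound the number of cells that meet any disk of radius $5\rho$. Both $\rho$ and $K$ depend only on $\varepsilon$.

Call a cell $Q$ *heavy* if $mS(Q)\ge\varepsilon/K$. There are finitely many heavy cells. Scan them in order of decreasing mass, and select a cell if its center is more than $2\rho$ from all previously selected centers. Let the selected cells be $Q_1,Q_2,\dots$, with centers $\xi_j$, and put $s_j=mS(Q_j)$. Every heavy cell $Q$ then lies in some $B(\xi_i,3\rho)$ with $s_i\ge mS(Q)$. Define
$$G=\sum_j\frac{s_j}{1+s_j},\qquad R=S\Big(\mathbb R^2\setminus\bigcup_jB(\xi_j,5\rho)\Big).$$

*Step 3: What any design must pay.* We claim that
$$(1-4\varepsilon)\,(R+G/m)\le\Delta. \tag{8}$$

By (1) and Plancherel's theorem, the function $\xi\mapsto\lambda_\xi(h_{Q_j})$ is within $\varepsilon$ of $\hat g(\xi-\xi_j)$ in $L^2(d\xi/4\pi^2)$. Its norm on $B(\xi_j,\rho)$ is therefore at least $1-2\varepsilon$. Lemma 1(a) gives
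$$\int_{B(\xi_j,\rho)}v(\xi)\frac{d\xi}{4\pi^2}\ge\frac{(1-2\varepsilon)^2}{m/s_j+m}.$$
These disks are disjoint, so together they contribute at least $(1-4\varepsilon)G/m$.

Next let $\xi$ be more than $4\rho$ from every $\xi_j$. Then $B(\xi,\rho)$ meets no heavy cell, so $mS(B(\xi,\rho))\le\varepsilon$. Put
$$h(x)=\int_{B(\xi,\rho)}\hat g(\xi-\zeta)e^{i\zeta\cdot x}\,dS(\zeta),\qquad \psi(\xi)=\int_{B(\xi,\rho)}\hat g(\xi-\zeta)^2\,dS(\zeta).$$
We have $\lambda_\xi(h)=\|h\|^2=\psi(\xi)$, and Cauchy–Schwarz gives $m|h|^2\le\varepsilon\psi(\xi)$ everywhere. Thus $v(\xi)\ge\psi(\xi)/(1+\varepsilon)$.

If $\zeta$ lies outside every $B(\xi_j,5\rho)$, then all of $B(\zeta,\rho)$ consists of such points $\xi$. By Fubini's theorem, these points contribute at least $(1-\varepsilon)R/(1+\varepsilon)$ to the integral of $v$. Adding the two contributions proves (8).

*Step 4: A low-dimensional approximation.* Let
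$$A_j=B(\xi_j,5\rho)\setminus\bigcup_{i<j}B(\xi_i,5\rho).$$
Every cell $Q$ that meets $A_j$ has $mS(Q)\le s_j$. This is immediate if $Q$ is not heavy. If $Q$ is heavy, it lies in some $B(\xi_i,3\rho)$ with $s_i\ge mS(Q)$. Since $Q$ meets $A_j$, we must have $i\ge j$, and so $s_j\ge s_i$. It follows that
$$S(A_j)\le Ks_j/m .$$

Identify $H$ with $L^2(S)$. Let $V$ be spanned by the functions $\mathbf 1_{A_j}P$, where $P$ is a polynomial of degree less than $q_j$. For $x\in U$ and $\zeta\in A_j$ we have $|(\zeta-\xi_j)\cdot x|\le10\rho$. Taylor expansion of $e^{-i\zeta\cdot x}$ about each $\xi_j$ gives
$$\operatorname{dist}(\kappa_x,V)^2\le R+\sum_jS(A_j)E(q_j),\qquad E(q)=\Big(\frac{(10\rho)^q}{q!}\Big)^2 .$$
We choose the degrees as follows.

- If $s_j>1/\varepsilon$, let $q_j$ be the least integer with $E(q_j)\le\varepsilon\Delta$. These terms sum to at most $\varepsilon\Delta$. Stirling's formula gives $q_j\sim L/2$, and here $s_j/(1+s_j)>1/(1+\varepsilon)$.
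- If $s_j\le1/\varepsilon$, let $q_j$ be the least integer with $K(1+1/\varepsilon)E(q_j)\le\varepsilon$. These terms sum to at most $\varepsilon G/m$. Here $q_j$ depends only on $\varepsilon$, and $s_j/(1+s_j)\ge\varepsilon/(K+\varepsilon)$.

In both cases, for small $\Delta$,
$$\frac{q_j(q_j+1)}2\le(1+\varepsilon)^2\,\frac{L^2}8\cdot\frac{s_j}{1+s_j}.$$
Thus the hypothesis of Lemma 3 holds with $D=(1+\varepsilon)^2GL^2/8$ and $\delta=R+\varepsilon G/m+\varepsilon\Delta$.

*Step 5: The design inside.* Run MaxDet with $\tau=\omega$ and $t=nL^2/8$. By (8),
$$b=R+\big(\varepsilon+(1+\varepsilon)^2\big)\frac Gm+\varepsilon\Delta\le(1+10\varepsilon)\Delta .$$
Since $b/\omega^2\le2\varepsilon$, the MSE is at most $(1+13\varepsilon)\Delta$ on $U$. ∎

*Proof of the lower bound.* Take the SE kernel, a fixed $\omega$, and $U=B(r)$ with $r=1/(\sqrt a\log a)$. In Lemma 4 we may take $s=r/\sqrt2$, for which $\log(81a/s^2)\sim2\log a$. Letting $\gamma\to0$ gives
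$$N_{in}((1+\varepsilon)\Delta)\ge(1-o(1))\frac{L^2}8\cdot\frac{\omega^2}{(1+\varepsilon)\Delta}.$$

It remains to show that $N_{out}(\Delta)\le(1+o(1))\omega^2/\Delta$. In other words, without a fence the whole disk costs asymptotically no more than a single point.

Fix $\gamma$, and take $\Omega$, $z_j$ and $\chi$ as in Section III-B. Take a batch of $\lceil(1+\gamma)\omega^2/\Delta\rceil$ measurements at the origin and give it coefficient $1$ in (5). In addition, take $\lceil\gamma\omega^2(1+|j|)^{-3}/\Delta\rceil$ measurements at each $z_j$, with coefficient
$$c_j=\chi(\Omega x-j)-\chi(-j).$$
Applying (6) at $\Omega x$ and at $0$ shows, as before, that the bias term is $o(\Delta)$.

Since $|c_j|=O(\Omega r(1+|j|)^{-3})$ and $\Omega r\to0$, the noise term is at most $\Delta/(1+\gamma)+o(\Delta)$. The design has at most $(1+C\gamma+o(1))\omega^2/\Delta$ measurements, with $C$ absolute. Let $\gamma\to0$. ∎

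Without convexity, the price can be exponentially larger in $a$.

**Theorem 4.** *Fix $0<\varepsilon\le1$. If the supremum in Problem 3 is taken over all compact sets $U$, it is $\Theta(1/\Delta)$ as $\Delta\to0$.*

*Proof.* For the upper bound, it suffices to achieve accuracy $(1+O(\varepsilon))\Delta$ for small $\varepsilon$. Given a $\Delta$-accurate design of size $n$, let $V$ be spanned by the eigenvectors of $M$ with eigenvalue above $\varepsilon$. Its dimension $D$ is at most $\min(n,m/\varepsilon)$. On $V^\perp$ we have $(I+M)^{-1}\ge I/(1+\varepsilon)$, so we may take $\delta=(1+\varepsilon)\Delta$.

Put $\tau^2=\max(\omega^2,\Delta/\varepsilon)$, so that $D\tau^2\le n/\varepsilon$. With $t=n/(\varepsilon^2\Delta)$ we get $b\le(1+2\varepsilon)\Delta$, and Lemma 3 gives the claim.

For the lower bound, let $\omega=1$ and $J=\lceil1/\Delta\rceil$. Consider first the kernel $\prod_{j\le J}\cos(\phi_j-\phi_j')$ on the $J$-dimensional torus. At angle $\theta$ on the $j$th coordinate axis, the field equals $Z_0\cos\theta+Z_j\sin\theta$, where $Z_0,\dots,Z_J$ are independent standard normal variables. Put one target on each axis, at an angle with $\sin^2\theta=8\Delta$.

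Taking $\lceil4/\Delta\rceil$ measurements of $Z_0$ and $32$ of each $Z_j$ gives MSE below $\Delta/2$ at every target. This uses $O(1/\Delta)$ measurements.

Now consider a design on the targets with fewer than $J/(8\Delta)$ measurements. It measures some target $j$ fewer than $1/(8\Delta)$ times. Even if all the variables other than $Z_j$ are revealed, the MSE at that target exceeds $4\Delta$.

These are finitely many strict inequalities, so they survive small perturbations of the points. If $\nu_1,\dots,\nu_J$ are rationally independent, the line $t\mapsto(\nu_1t,\dots,\nu_Jt)$ is dense in the torus by Kronecker's theorem. Move all the points onto this line and regard $t$ as the first planar coordinate. We obtain a stationary kernel and a finite set $U$ with $N_{out}(\Delta)=O(1/\Delta)$ and $N_{in}(2\Delta)\ge1/(8\Delta^2)$. ∎

## IV. Numerical Example

The effect is already visible in a small instance that can be checked by hand. Take the SE kernel with $\sigma_0=l=1$, $\omega^2=0.01$ and $\Delta=10^{-4}$. Let $U=B(r)$ with $r=0.05$, and put the depot at its center.

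*Inside the fence.* Every real $h=e^{-|x|^2/2}(c_0+c\cdot x)$ satisfies $\max_U|h|^2\ge r^2e^{-r^2}\|h\|^2$. By Lemma 2, every $\Delta$-accurate design in $U$ has
$$n\ge300\,(1-0.04\,e^{0.0025})>287 .$$

*Without the fence.* Take $142$ measurements at the origin and $10$ at each of $(\pm s,0)$ and $(0,\pm s)$, where $s=1/4$. To predict at $(t,t')$, use the coefficients $1$, $\pm t/(2s)$ and $\pm t'/(2s)$ in (5). The bounds $1-\cos z\le z^2/2$ and $|z-\sin z|\le|z|^3/6$, together with the Gaussian moments, give the following estimates on $U$.

| Contribution | Upper bound | Value, rounded up |
|---|---|---|
| Noise term | $\omega^2\big(1/142+r^2/(20s^2)\big)$ | $9.043\times10^{-5}$ |
| Bias term, real part | $3r^4/4$ | $0.469\times10^{-5}$ |
| Bias term, imaginary part | $15(r^3+rs^2)^2/36$ | $0.441\times10^{-5}$ |
| Total | | $9.953\times10^{-5}$ |

Thus 182 measurements suffice, compared with at least 288 inside. The tour has length less than $1.57$, so it beats every confined single-robot plan whenever $\eta\ge0.015$. The four outer locations are about $20\,r_{max}$ away from the environment.

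## V. Conclusion

Leaving a convex environment can speed up the learning of a Gaussian field by an unbounded factor. For the squared-exponential kernel we found this factor asymptotically, together with the distance that the robots must go. Over all stationary kernels and convex environments, the largest possible saving in measurements is $\frac18(a/\log a)^2$, up to an arbitrarily small slack in the threshold.

The saving grows slowly. For an environment many length scales wide it becomes large only at extremely small thresholds, so it matters most for small plots and smooth fields. Its size under the squared-exponential model also depends on analyticity, which is a strong assumption in practice [18]. We have not analyzed the running time of MaxDet, although Lemma 3 needs only a design that no single exchange improves. The leading constant in Theorem 2 remains open.

## Appendix

We prove the inequality used in Lemma 4. Let $s\le1$, and let $h=e^{-|x|^2/2}P(x)\in V_q$ satisfy $|h|\le1$ on $[-s,s]^2$. Then $|P|\le e$ on this square.

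Expand $P(sx)$ in products of Chebyshev polynomials of degrees less than $q$. By orthogonality, each coefficient has modulus at most $4e$. By the three-term recurrence, the absolute values of the monomial coefficients of the $i$th Chebyshev polynomial sum to at most $3^i$. Writing $P=\sum P_\alpha x^\alpha$, we obtain
$$\sum_\alpha|P_\alpha|s^{|\alpha|}\le4e\Big(\sum_{i<q}3^i\Big)^2\le e\,9^q .$$
Since $\alpha!\le q^q$ and $s^{-|\alpha|}\le s^{-q}$,
$$\|h\|^2=\sum_\alpha\alpha!\,|P_\alpha|^2\le e^2\Big(\frac{81q}{s^2}\Big)^q.\qquad∎$$
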